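\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bC{\mathbb C}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cN{\mathcal N}
\def\cQ{\mathcal Q}
\def\cW{\mathcal W}
\def\cX{\mathcal X}
\def\fa{\mathfrak a}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The spectral edge of tensor GUE]{Transition from Tracy--Widom to Gaussian fluctuations for tensor GUE random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

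\begin{abstract}
Collins and Yuan proved strong asymptotic freeness for independent GUE matrices that each act on more than half of the legs of a tensor product. In particular, the largest eigenvalue of a normalized sum of such matrices tends to $2$. Up to a sign, this eigenvalue is the ground state energy of a random spin system. We study its fluctuations, for a fixed number of summands that together cover all the legs.

If each summand acts on a fraction at least $2/3-c$ of the legs, where $c>0$ is a small absolute constant, we show that the top of the spectrum is asymptotically an Airy process translated by an independent Gaussian variable, with explicit mean and variance. Hence the largest eigenvalue passes from the Tracy--Widom law to the Gaussian law at the fraction $2/3$. The nearest neighbor chain on three sites is exactly critical. For every fixed fraction above $1/2$, we also improve the rate of convergence of the norm. The proof follows two complementary partial traces of the resolvent along a matrix Brownian motion.
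\end{abstract}

\maketitle

\section{Introduction and statement of main result}

\subsection{Motivating considerations}

Strong convergence identifies the limits of the extreme eigenvalues of a multi-matrix model. The subject began with the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT} on independent GUE matrices. Using the inequalities of Bandeira, Boedihardjo and van Handel \cite{BBvH}, Collins and Yuan \cite{CY} extended it to GUE matrices that act on more than half of the legs of a tensor product. Arbitrary supports were then treated by Chen, Garza-Vargas and van Handel \cite{CGvH}, the limit being the $\varepsilon$-free family of \cite{CC}.

These models come from quantum physics \cite{ML}, where a sum of such matrices is the Hamiltonian of a spin system with random interactions. The first example is the chain on three sites,
\begin{align}\label{eq-chain}
H=\frac1{\sqrt2}\left(X\otimes I_N+I_N\otimes Y\right),
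\end{align}
where $X,Y$ are independent GUE matrices on $\bC^N\otimes\bC^N$. As $H$ and $-H$ have the same law, the two largest eigenvalues $\lambda_1\ge\lambda_2$ describe the ground state energy and the gap above it. Strong convergence gives $\lambda_1\to2$ and $\lambda_1-\lambda_2\to0$, but it gives neither the size nor the law of their fluctuations. The error in the norm bound of \cite{CY} is $N^{-1/4}$ up to logarithms, whereas we will see that the gap is of order $N^{-2}$.

For a single GUE matrix, these laws are given by the Airy process \cite{TW}. Edge universality for correlated matrices is proved in \cite{AEKS} under a flatness assumption, which requires $\bE[HRH]\le C\tr R$ for $R\ge0$. For \eqref{eq-chain} this assumption fails by a factor of order $N$. The conclusion fails as well. The normalized traces of $X$ and $Y$ fluctuate at the order $N^{-2}$, which is exactly the Tracy--Widom scale in dimension $N^3$. We will prove that
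\begin{align}\label{eq-chain-limit}
N^2(\lambda_1-2)\Longrightarrow \mathrm{TW}_2+4+2\cN,
\end{align}
where $\cN$ is a standard Gaussian variable independent of the Tracy--Widom variable. This is the critical case of a transition governed by the fraction of the legs on which the summands act.

Transitions of this kind were found by Johansson \cite{Jo07} for the GUE with a random diagonal, and by Huang, Landon and Yau \cite{HLY} for sparse random graphs. For the latter, a deterministic shift of the edge had been identified by Lee and Schnelli \cite{LS}. These models have independent entries. Here every entry is repeated a large number of times, and this repetition is what causes the transition.

We borrow several ideas. Resolvents are followed along the characteristics of the complex Burgers equation, as in \cite{vSW,AH}. The gain produced by traceless observables in products of resolvents was found in \cite{CES}, and such products are controlled along the flow in \cite{CEH,YY}. The use of eigenvector estimates to compare two Gaussian matrices with different covariances comes from \cite{XYYY}. The main new ingredient is an operator norm bound on the partial trace of the resolvent over the legs on which a summand does \emph{not} act. It replaces flatness in the variance estimates.

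\subsection{Statement of the results and organization}

Let $N\ge2$ and $m\ge1$ be integers, and put $n=N^m$ and $[m]=\{1,\ldots,m\}$. For $1\le i\le k$, let $J_i\subseteq[m]$. Let $X_i$ act on $(\bC^N)^{\otimes m}$ as a GUE matrix on the legs in $J_i$ and as the identity on the other legs. We take the $X_i$ independent, with $\bE X_i^2=1$. The model is
\begin{align}\label{eq-model}
H=\sum_{i=1}^k\sigma_iX_i,\qquad \sigma_i>0,\quad\sum_{i=1}^k\sigma_i^2=1,\qquad J_1\cup\ldots\cup J_k=[m].
\end{align}
This is the model of \cite{CY} with scalar coefficients. The last condition only removes legs on which $H$ acts trivially.

\emph{Throughout the paper, $k$ and the $\sigma_i$ are fixed and $n\to\infty$.} The integers $N,m$ and the sets $J_i$ may all vary, so that both large spins and many qubits are allowed. We write $\lambda_1\ge\lambda_2\ge\ldots$ for the eigenvalues of $H$, $\tr$ for the normalized trace, and
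\[
r=\min_i|J_i|,\qquad \alpha=2r-m .
\]
Our first result improves the error $N^{-\alpha/4}\log^{3/4}n$ given by \cite{CY} for this model.

\begin{theorem}\label{Thm-1}
Fix $\delta,\epsilon,D>0$ and assume that $\alpha\ge\delta m$. Then for $n$ large enough,
\[
\bP\left(|\lambda_1-2|>n^{\epsilon}\left(N^{-2\alpha}+n^{-2/3}\right)\right)\le n^{-D}.
\]
The same bound holds with $\|H\|$ in place of $\lambda_1$.
\end{theorem}

To describe the fluctuations we need the Weyl basis. The $N^2$ products of powers of the clock and shift matrices form an orthonormal basis of $M_N(\bC)$ consisting of unitaries. Let $\cW$ be the set of their $m$-fold tensor products. Up to phases, $\cW$ is a commutative group. The support of $Q\in\cW$ is the set of legs on which its factor is not the identity. We put
\[
s_Q=\sum_{i:\,J_i\cap\supp Q=\emptyset}\sigma_i^2,\qquad \cQ=\{Q\in\cW:Q\ne1,\ s_Q>0\},
\]
and use the same notation $s_Q$ for scalar multiples of $Q$. Define
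\begin{align}\label{def-beta-v}
\beta_n=\frac1{n^2}\sum_{\substack{P,Q\in\cQ\\ PQ\notin\bC1}}\frac{s_Ps_Q\,\tr(PQ^*P^*Q)}{(1-s_P)(1-s_Q)^2(1-s_{PQ})},
\qquad
v_n^2=\frac1{n^2}\sum_{Q\in\cQ}\frac{s_Q}{(1-s_Q)^2},
\end{align}
and $w_n=v_n+n^{-2/3}$. We have $\beta_n=O(N^{-2\alpha})$, and $v_n$ is of order $N^{-r}$ if $r<m$. Finally, let $\fa_1>\fa_2>\ldots$ be the Airy point process of the GUE, so that $\fa_1$ has the law $\mathrm{TW}_2$. The following is our main result.

\begin{theorem}\label{Thm-2}
There is an absolute constant $c>0$ with the following property. Assume that $r\ge(2/3-c)m$. Then, on an extension of the probability space, there are real random variables $\cE_n$ such that for every fixed $\ell$, along any sequence for which $v_n/w_n$ has a limit $\varsigma$,
\[
\left(\frac{\cE_n-2-\beta_n}{w_n},\ n^{2/3}(\lambda_1-\cE_n),\ldots,n^{2/3}(\lambda_\ell-\cE_n)\right)\Longrightarrow(\varsigma\cN,\fa_1,\ldots,\fa_\ell).
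\]
Here $\cN$ is a standard Gaussian variable independent of the Airy process.
\end{theorem}

The quantity $n^{2/3}v_n$ is of order $N^{-(3r-2m)/3}$ when $r<m$, and $n^{2/3}\beta_n=O(N^{-4(3r-2m)/3})$. This gives the transition.

\begin{corollary}\label{Coro-1}
Assume that $r\ge(2/3-c)m$.
\begin{enumerate}
\item If $N^{3r-2m}\to\infty$, then $n^{2/3}(\lambda_1-2)\Rightarrow\mathrm{TW}_2$.
\item If $N^{3r-2m}\to0$, then $(\lambda_1-2-\beta_n)/v_n\Rightarrow\cN$.
\item In all cases, $n^{2/3}(\lambda_1-\lambda_2)\Rightarrow\fa_1-\fa_2$.
\end{enumerate}
\end{corollary}

At the critical fraction, the two sums in \eqref{def-beta-v} can be evaluated.

\begin{corollary}\label{Coro-2}
Fix $m$ and distinct sets $J_i$ with $r=2m/3$, and let $N\to\infty$. Put $I=\{i:|J_i|=r\}$ and
\[
\beta=\sum_{\substack{i,j\in I\\ J_i\cup J_j=[m]}}\frac{\sigma_i^2\sigma_j^2}{(1-\sigma_i^2)(1-\sigma_j^2)^2},\qquad
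v^2=\sum_{i\in I}\frac{\sigma_i^2}{(1-\sigma_i^2)^2},
\]
where the first sum is over ordered pairs. Then for every $\ell$,
\[
\left(n^{2/3}(\lambda_j-2)\right)_{j\le\ell}\Longrightarrow(\fa_j+\beta+v\cN)_{j\le\ell}.
\]
For the chain \eqref{eq-chain} we have $\beta=v^2=4$, which gives \eqref{eq-chain-limit}.
\end{corollary}

We have not computed the constant $c$. For fractions between $1/2$ and $2/3-c$ we prove Theorem \ref{Thm-1}, but no limit law.

Section \ref{sec:prelim} collects facts on tensor products, martingales and the deformed GUE. Theorem \ref{Thm-1} is proved in Section \ref{sec:proof1}. Theorem \ref{Thm-2} and Corollary \ref{Coro-2} are proved in Section \ref{sec:proof2}. Section \ref{sec:open} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\Tr$ for the usual trace, $\|R\|_q=(\tr|R|^q)^{1/q}$ and $\langle R,R'\rangle=\tr(R^*R')$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. The notation $A\lesssim B$ means $A\le C(\log n)^CB$. We put $\gamma=\min_i\sigma_i^2$.

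\subsection{Tensor products}

It is convenient to allow a full GUE component. Let $J_0=[m]$, let $X_0$ be an independent GUE matrix of dimension $n$, and consider
\begin{align}\label{eq-model-p}
H=\sum_{i=0}^k\sqrt{p_i}\,X_i,\qquad p_0\in[0,1],\qquad p_i=(1-p_0)\sigma_i^2\quad(i\ge1).
\end{align}
All estimates will be uniform in $p_0$. Let $H_t=\sum_lW_l(t)A_l$ be the matrix Brownian motion for which $H_1$ has the law of $H$. Here the $W_l$ are independent real Brownian motions and the $A_l$ are deterministic self-adjoint matrices.

Let $\cA_i$ be the algebra of operators acting on the legs in $J_i$. Its commutant $\cA_i'$ has dimension $\kappa_i=N^{2(m-|J_i|)}$. Let $F_i$ and $E_i$ be the trace preserving conditional expectations onto $\cA_i$ and $\cA_i'$ respectively; they are normalized partial traces. Put $E_i^\circ=E_i-\tr$ and $\cW_i=\cW\cap\cA_i'$. We have
\begin{align}
&\sum_{Q\in\cW_i}QRQ^*=\kappa_iF_i(R),&&\sum_{P\in\cW\cap\cA_i}PRP^*=\frac{n^2}{\kappa_i}E_i(R),\label{eq-twirl}\\
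&\bE[X_iRX_i]=E_i(R),&&\bE[\tr(X_iR)\tr(X_iR')]=\frac{\kappa_i}{n^2}\tr(F_i(R)R').\label{eq-cov-i}
\end{align}
Hence the covariance map of $H$ is
\[
S(R)=\sum_lA_lRA_l=\sum_{i\ge0}p_iE_i(R)=\tr R+T(R),\qquad T=\sum_{i\ge1}p_iE_i^\circ .
\]
For $Q\in\cW\setminus\{1\}$ we have $T(Q)=(1-p_0)s_QQ$. The sets $J_1,\ldots,J_k$ cover $[m]$, so $s_Q\le1-\gamma$. Thus $0\le T\le1-\gamma$ on $L^2$. Moreover,
\begin{align}\label{eq-cov}
\sum_l\tr(A_lR)\tr(A_lR')=\frac1{n^2}\Big(\tr(RR')+(1-p_0)\sum_{Q\in\cQ}s_Q\tr(QRQ^*R')\Big).
\end{align}
We put $\var(R)=\sum_l|\tr(A_lR)|^2=n^{-2}\sum_{i\ge0}p_i\kappa_i\|F_i(R)\|_2^2$.

\begin{lemma}\label{lem-var}
Let $K\ge0$ satisfy $\|\kappa_iF_i(K)\|\le u$ for $1\le i\le k$. Then for every matrix $Z$ and every $i$,
\[
\var(K^{1/2}Z)\le\frac u{n^2}\|Z\|_2^2,\qquad \sum_{Q\in\cW_i}\var(KQZ)\le\frac{u^2}{n^2}\|Z\|_2^2 .
\]
The same bounds hold for $ZK^{1/2}$ and $ZQK$.
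\end{lemma}

\begin{proof}
By \eqref{eq-twirl} we have $K\le\kappa_iF_i(K)$, so the hypothesis also holds for $i=0$. The Schwarz inequality for conditional expectations gives
\begin{align}\label{eq-Schwarz}
\|F_i(YZ)\|_2^2\le\|F_i(YY^*)\|\,\|Z\|_2^2,\qquad \|F_i(YZ)\|_2^2\le\|Y\|_2^2\,\|F_i(Z^*Z)\|.
\end{align}
This proves the first bound. For the second, apply the first to $K^{1/2}QZ$ in place of $Z$ and sum over $Q$ using \eqref{eq-twirl}.
\end{proof}

Let $\Pi$ be the orthogonal projection of $L^2$ onto the span of $\cQ$. Note that $\|\Pi R\|_2^2\le\sum_i\|E_i^\circ R\|_2^2$. For matrices $X,Y\ge0$, define an operator on the span of $\cQ$ by
\[
\Gamma(X,Y)B=\Pi(XBY).
\]
Its quadratic form is $\|X^{1/2}BY^{1/2}\|_2^2$. Hence $\Gamma(X,Y)$ is positive, and increasing in $X$ and in $Y$. Moreover, $\Gamma(X,Y)$ and $\Gamma(Y,X)$ have the same spectrum.

\subsection{Martingale estimates}

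The first lemma is a continuous version of the matrix Freedman inequality \cite{Tropp}.

\begin{lemma}\label{lem-mart}
Let $M_t=\sum_l\int_0^tM_l\,dW_l$, where the $M_l$ are adapted self-adjoint matrices of dimension at most $n^C$. Assume that $\|\sum_lM_l^2\|\le\phi$, where $\phi$ is a deterministic function with $\int_0^1\phi\le n^C$. Then w.o.p., for all $t\le1$,
\[
\|M_t\|\le\log n\Big(n^{-100}+\int_0^t\phi\Big)^{1/2}.
\]
The same holds for vectors $M_l$ with $\sum_l|M_l|^2\le\phi$.
\end{lemma}

\begin{proof}
The second derivative of $\Tr e^M$ in the direction $A$ is at most $\Tr(A^2e^M)$. Hence $\Tr\cosh(\lambda M_t)\exp(-\frac{\lambda^2}2\int_0^t\phi)$ is a supermartingale. If $\int_0^t\phi\le\Phi$, the maximal inequality gives $\bP(\sup_{s\le t}\|M_s\|\ge x)\le2n^Ce^{-x^2/2\Phi}$. We apply this for dyadic values of $\Phi$. A vector is treated as the off-diagonal block of a self-adjoint matrix.
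\end{proof}

\begin{lemma}\label{lem-power}
Fix $q\ge1$ and $a>0$. Let $Y>0$ satisfy $dY=Y\,dM+D\,dt$, where $M$ is a real martingale as in Lemma \ref{lem-mart} with $\int_0^1\phi\le n^{-a}$. Assume that $D\le q(\mu Y+\nu Y^{1-1/q})$ for deterministic functions $\mu,\nu\ge0$. Then w.o.p., for all $t$,
\[
Y_t^{1/q}\le2e^{\int_0^t\mu}\,Y_0^{1/q}+2\int_0^te^{\int_s^t\mu}\,\nu(s)\,ds .
\]
\end{lemma}

\begin{proof}
By It\^o's formula, $d(Y^{1/q}e^{-M/q})\le e^{-M/q}(\mu Y^{1/q}+\nu)\,dt$. By Lemma \ref{lem-mart}, $\sup_t|M_t|=o(1)$ w.o.p. Gronwall's lemma concludes the proof.
\end{proof}

Both lemmas will be applied to stopped processes.

\subsection{Matrix and polynomial inequalities}

We use the Riesz--Thorin theorem for the spaces $L^q$ of a matrix algebra with a trace \cite{PX}. We also use the following fact, which is seen by diagonalizing $R$. If $R>0$ and $A=A^*$, then
\begin{align}\label{eq-convex}
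j\longmapsto\tr(AR^jAR^{q-j})\quad\text{is convex and symmetric about }q/2 .
\end{align}
In particular, the second derivative of $\tr R^q$ in the direction $A$ is at most $q^2\tr(A^2R^{q-2})$.

\begin{lemma}\label{lem-Markov}
Let $n^{-1}\le\eta\le1/4$. Let $f$ take values in a normed space, and be analytic and bounded by $n^{10}$ on the complex $\eta$-neighborhood of $[1/2,1]$. If $\|f\|\le A$ on $[1/2,1]$, with $A\ge n^{-10}$, then $\|f^{(j)}\|\lesssim A\eta^{-j}$ on $[1/2,1]$ for $j=1,2$.
\end{lemma}

\begin{proof}
The Taylor polynomial of degree $C\log n$ at a point $g$ approximates $f$ within $n^{-10}$ on the disc of radius $\eta/2$. It is thus bounded by $2A$ on an interval of length $\eta/2$ containing $g$. Apply Markov's inequality for the derivative of a polynomial, after composing with a linear functional.
\end{proof}

\subsection{The edge of the deformed GUE}

The next lemma follows from a standard steepest descent argument; compare \cite{Jo07,Sh}. We give the proof because we need a hypothesis that involves only one real point.

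\begin{lemma}\label{lem-Airy}
Let $V$ be a deterministic self-adjoint $n\times n$ matrix and let $\tau>0$, both depending on $n$. Define $z_c>\lambda_1(V)$ by $\tau\tr K_c^2=1$, where $K_c=(z_c-V)^{-1}$. Put $E_c=z_c+\tau\tr K_c$ and $\chi=\tau(\tr K_c^3)^{1/3}$. If $\|K_c\|^3/\Tr K_c^3\to0$, then for every $\ell$,
\[
\Big(\chi^{-1}n^{2/3}\big(\lambda_j(V+\sqrt\tau X_0)-E_c\big)\Big)_{j\le\ell}\Longrightarrow(\fa_j)_{j\le\ell}.
\]
\end{lemma}

\begin{proof}
Put $s=\tau/n$. By \cite{Jo01,Jo07}, the eigenvalues form a determinantal process with kernel
\[
\frac1{(2\pi i)^2s}\oint dz\int dw\;\frac{e^{((w-y)^2-(z-x)^2)/2s}}{w-z}\,\frac{\det(w-V)}{\det(z-V)}.
\]
Here $z$ goes around the spectrum of $V$, and $w$ runs upwards on a vertical line to the right of this contour. Let $A=(\Tr K_c^3)^{1/3}$, and let $\varepsilon_j$ be the eigenvalues of $K_c/A$. Then $\sum_j\varepsilon_j^3=1$, $\max_j\varepsilon_j\to0$ and $sA=\chi n^{-2/3}$. Replace $z,w$ by $z_c+z/A$, $z_c+w/A$, and $x,y$ by $E_c+sAx$, $E_c+sAy$. Up to conjugation, the rescaled kernel is
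\[
\frac1{(2\pi i)^2}\iint\frac{e^{f(w)-yw-f(z)+xz}}{w-z}\,dz\,dw,\qquad f(w)=\sum_j\Big(\log(1+\varepsilon_jw)-\varepsilon_jw+\frac{\varepsilon_j^2w^2}2\Big).
\]
We have $f(w)\to w^3/3$ locally uniformly, and
\[
\frac{d}{d\varrho}\operatorname{Re}f(\varrho e^{i\vartheta})=\varrho^2\sum_j\varepsilon_j^3\,\frac{\cos3\vartheta+\varepsilon_j\varrho\cos2\vartheta}{|1+\varepsilon_j\varrho e^{i\vartheta}|^2}.
\]
Both cosines are negative for $\vartheta=\pm\pi/3$, and both are positive for $\vartheta=\pm4\pi/5$. On these rays, $\operatorname{Re}f$ therefore has the corresponding sign, and $|\operatorname{Re}f|\ge\varrho^3/(C(1+\varrho))$. We move $w$ to the first pair of rays and $z$ to the second pair, which the Gaussian factors allow. We also cut both corners by vertical segments, so that $\operatorname{Re}w\ge1$ and $\operatorname{Re}z\le-1$. By dominated convergence the kernel tends to the Airy kernel, and for $x,y\ge-R$ it is bounded by $C_Re^{-x-y}$. Hence the Fredholm expansions converge on every half line $[-R,\infty)$.
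\end{proof}

\section{Proof of Theorem \ref{Thm-1}}\label{sec:proof1}

We may assume that $\delta\le1/3$. Fix $0<a\le\delta/20$ and put
\[
\theta=n^a,\qquad \rho=\max(N^{-\alpha},n^{-1/3}),\qquad u=\theta n\rho,\qquad \tau_*=\theta^{10}\rho,\qquad t_*=1-\tau_* .
\]
Then $\kappa_i\le n\rho$ and $u/n^2\le\theta\rho^4$. We always write $\tau=1-t$. For $g\in[1/2,1]$, let
\[
z_t(g)=\frac1g+tg,\qquad K=K_t(g)=(z_t(g)-H_t)^{-1}.
\]
Thus $K_0=g$, and the characteristic $g=1$ reaches the edge $2$ at time $1$. It\^o's formula gives
\begin{align}\label{eq-flow}
dK=K\,dH\,K+K\Delta K\,dt,\qquad \Delta=S(K)-g=x+T(K),\qquad x=\tr K-g .
\end{align}
Finally, put
\[
h(t)=\frac1{1-\gamma/2-(1-\gamma)t},\qquad b(t)=h(t)+\frac{\theta^7\rho^2}{\tau^3}.
\]
For $t\le t_*$ we have
\begin{align}\label{eq-b}
\tau b\le\frac{2\tau}\gamma+\theta^{-13},\qquad\text{so that}\qquad\int_0^{t_*}\frac{(\tau b)^{\varepsilon}}\tau\,dt=O(1)\quad\text{for every fixed }\varepsilon>0 .
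\end{align}

\begin{proposition}\label{Prop-1}
For the model \eqref{eq-model-p}, the following holds w.o.p. For all $t\le t_*$, $g\in[1/2,1]$ and $1\le i\le k$, the matrix $K$ is positive and
\begin{enumerate}
\item[(a)] $\|K\|\le\theta\tau^{-2}$;
\item[(b)] $\|\kappa_iF_i(K)\|\le u$;
\item[(c)] $\|E_i^\circ(K)\|\le\theta^2\rho$;
\item[(d)] $|x|\le\theta^6\rho^2/\tau$;
\item[(e)] $\|\Gamma(K,K)\|\le b(t)$.
\end{enumerate}
\end{proposition}

These inequalities are strict at time $0$. We stop the process at the first time when one of them becomes an equality, or at $t_*$ if this does not happen earlier. Until then $K$ stays positive, by (a). It suffices to show that w.o.p.\ all five inequalities are strict at the stopping time.

As $K$ increases with $g$, we only need $g=1$ in (a), (b) and (e). In (c) and (d) we apply Lemma \ref{lem-mart} on a grid of mesh $n^{-30}$ in $g$, which is enough because all the quantities are $n^{10}$-Lipschitz in $g$. We fix an even integer $q\ge6$ with $n^{2/q}\le\theta^{1/2}$. The proposition is proved in Steps 1 to 6, and the theorem in Step 7.

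\medskip
{\bf Step 1.} We first draw consequences of (a)--(d). Put $\tau_g=g^{-2}-t\ge\tau$ and
\[
\omega=\partial_gK=\tau_gK^2 .
\]
The number $\tau_g$ is comparable to $\tau+1-g$, and $z_t(g)-z_t(1)=(1-g)(1/g-t)$. So (a) gives
\begin{align}\label{eq-Kg}
\|K(g)\|\le C\theta\tau_g^{-2},\qquad\tau K^2\le\omega\le C\theta\tau^{-1}K .
\end{align}
Since $\partial_gz_t=-\tau_g$, it follows that $K$ is analytic and bounded by $n^2$ on a complex neighborhood of $[1/2,1]$ of size $\tau/(C\theta)$. Lemma \ref{lem-Markov}, applied to (c) and (d), yields
\begin{align}\label{eq-omega}
\|E_i^\circ(\omega)\|\lesssim\frac{\theta^3\rho}\tau,\qquad|\tr\omega-1|\lesssim\frac{\theta^7\rho^2}{\tau^2},\qquad\|E_i(\partial_g\omega)\|\lesssim\frac{\theta^4\rho}{\tau^2}.
\end{align}
At $g=1$ we have $\tau^3K^3=\omega+\frac\tau2\partial_g\omega$. Therefore, for $0\le i\le k$,
\begin{align}\label{eq-K23}
\|E_i(K^2)\|\le\frac{1+\theta^{-1}}\tau\quad\text{for all }g,\qquad\|\tau^3E_i(K^3)-1\|\le\theta^{-1}\quad\text{for }g=1 .
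\end{align}
Also $\|\Delta\|\le2\theta^2\rho$, and thus
\begin{align}\label{eq-light}
\|\Delta\|\,\|K\|\le\frac{2\theta^3\rho}{\tau^2},\qquad\int_0^{t_*}\frac{\theta^3\rho}{\tau^2}\,dt\le\theta^{-7}.
\end{align}

\medskip
{\bf Step 2.} We prove (d). By \eqref{eq-flow},
\begin{align}\label{eq-x}
d(\tau_gx)=\tr(\omega\,dH)+\big(x(\tr\omega-1)+\tr(T(K)\omega)\big)\,dt .
\end{align}
Lemma \ref{lem-var} gives $\var(\omega)\le un^{-2}\tau_g\|K\|\tr\omega\lesssim\theta^2\rho^4/\tau$. So the martingale term is $\lesssim\theta\rho^2$. By (c), (d) and \eqref{eq-omega}, the drift is $\lesssim\theta^{13}\rho^4\tau^{-3}+\theta^5\rho^2\tau^{-1}$. Integrating, we obtain $\tau|x|\lesssim\theta^5\rho^2$.

\medskip
{\bf Step 3.} We prove (c). For $y\in\cA_i'$, Parseval's identity, Lemma \ref{lem-var} and \eqref{eq-K23} give
\[
\sum_l\|yE_i(KA_lK)\|_2^2=\sum_{Q\in\cW_i}\var(KQyK)\le\theta^2\rho^2\|yK\|_2^2\le\frac{2\theta^2\rho^2}\tau\|y\|_2^2 .
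\]
This means that $\|\sum_lE_i(KA_lK)^2\|\le2\theta^2\rho^2/\tau$. By Lemma \ref{lem-mart}, the martingale part of $E_i^\circ(K)$ has norm $\lesssim\theta\rho$. The drift is
\[
xE_i^\circ(K^2)+\sum_jp_jE_i^\circ\big(KE_j^\circ(K)K\big).
\]
The integral of the first term is $\lesssim\theta^9\rho^3\tau^{-2}\le\rho$. For the second term, consider the map $R\mapsto E_i^\circ(KE_j^\circ(R)K)$. Its norm is at most $b$ on $L^2$ by (e), and at most $8/\tau$ on $L^\infty$ by \eqref{eq-K23}. Its norm on $L^q$ is therefore at most $8(\tau b)^{2/q}/\tau$. We apply it to $R=E_j^\circ(K)$. Gronwall's lemma and \eqref{eq-b} give $\max_i\|E_i^\circ(K)\|_q\lesssim\theta\rho$. Hence $\|E_i^\circ(K)\|\lesssim\theta^{3/2}\rho$.

\medskip
{\bf Step 4.} We prove (e). Let $g=1$ and $\Gamma=\Gamma(K,K)$. For $B$ in the span of $\cQ$,
\begin{align*}
d(\Gamma B)={}&\Pi(K\,dH\,KBK+KBK\,dH\,K)+\Pi(K\Delta KBK+KBK\Delta K)\,dt\\
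&+\big(\tr(K^2B)\,\Pi(K^2)+\Gamma T\Gamma B\big)\,dt .
\end{align*}
By Lemma \ref{lem-var},
\[
\sum_l\|\Pi(KA_lKBK)\|_2^2=\sum_{Q\in\cQ}\var(KBKQK)\le k\theta^2\rho^2\|KBK\|_2^2\le\frac{k\theta^4\rho^2b}{\tau^4}\|B\|_2^2,
\]
and the other term is symmetric. The function $b$ is increasing, so the martingale has norm $\lesssim(\theta^4\rho^2\tau^{-3}b)^{1/2}\le\theta^{-3/2}b$.

The terms containing $\Delta$ form an operator of norm at most $2\|\Delta\|\|K\|b$. By \eqref{eq-omega}, the rank one term has norm $\lesssim\theta^6\rho^2\tau^{-4}$. Both integrate to $o(b(t))$. Finally $h'=(1-\gamma)h^2$, so that
\[
\int_0^t\|\Gamma T\Gamma\|\le(1-\gamma)\int_0^tb^2=h(t)-h(0)+o(b(t)).
\]
As $\|\Gamma_0\|\le1$ and $h(0)\ge1+\gamma/2$, we obtain $\|\Gamma_t\|\le h(t)-\gamma/2+o(b(t))<b(t)$.

\medskip
{\bf Step 5.} We prove (a). Let $g=1$ and $Y=\tr K^q$. The first order term in It\^o's formula is
\begin{align}\label{eq-first}
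q\tr\big(ZK^{1/2}(dH+\Delta\,dt)K^{1/2}\big),\qquad Z\ge0,\quad\tr Z=Y,
\end{align}
with $Z=K^q$. Its drift is at most $q\|\Delta\|\|K\|Y$. Since $\|Z\|_2^2\le nY^2$, Lemma \ref{lem-var} gives
\[
\var(K^{1/2}ZK^{1/2})\le\frac un\|K\|Y^2\le\frac{\theta^2\rho}{\tau^2}Y^2 .
\]
So the martingale hypothesis of Lemma \ref{lem-power} holds. By \eqref{eq-convex} and \eqref{eq-K23}, the second order term is
\begin{align*}
\frac q2\sum_{j=2}^q\tr\big(S(K^j)K^{q+2-j}\big)&\le q\tr(S(K^2)K^q)+q^2\tr(S(K^3)K^{q-1})\\
&\le q\,\frac{1+\theta^{-1}}\tau\,Y+\frac{2q^2}{\tau^3}\,Y^{1-1/q}.
\end{align*}
We apply Lemma \ref{lem-power} with $\nu=2q\tau^{-3}$ and $\mu=(1+\theta^{-1})/\tau+2\theta^3\rho/\tau^2$. By \eqref{eq-light}, $e^{\int_s^t\mu}\le C(1-s)/(1-t)$. This gives $Y^{1/q}\le C\tau^{-2}$, and so $\|K\|\le C\theta^{1/2}\tau^{-2}$.

\medskip
{\bf Step 6.} We prove (b), which is the central estimate. Let $g=1$ and $U_i=\kappa_iF_i(K)\ge K$. We equip $\cA_i$ with the trace $\varphi_i=\kappa_i^{-1}\tr$, and put
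\[
Y=\sum_{i=1}^k\varphi_i(U_i^q).
\]
The first order term in It\^o's formula again has the form \eqref{eq-first}, now with $Z=\sum_iK^{1/2}U_i^{q-1}K^{1/2}$. It is treated as in Step 5.

For positive $y\in\cA_i$ and $y'\in\cA_j$, let
\[
\cB_{ij}(y,y')=\kappa_i\,\bE\big\|F_i\big(y^{1/2}Ky'^{1/2}X_jK\big)\big\|_2^2,
\]
where the expectation is over a copy of $X_j$ independent of $K$. By \eqref{eq-convex}, the second order term is at most
\begin{align}\label{eq-second}
q^2\sum_{i\ge1}\sum_{j\ge0}p_j\,\cB_{ij}(U_i^{q-2},1).
\end{align}
We write $R=U_i^{1/2}yU_i^{1/2}$ and $R'=U_j^{1/2}y'U_j^{1/2}$, so that $\tr(yK)=\varphi_i(R)$. We compute $\cB_{ij}$ in two ways.

First, we expand in the basis $\cW\cap\cA_i$ and use \eqref{eq-cov-i}, \eqref{eq-Schwarz} and \eqref{eq-twirl}:
\begin{align}\label{eq-B1}
\cB_{ij}(y,y')&=\frac{\kappa_i\kappa_j}{n^2}\sum_{P\in\cW\cap\cA_i}\big\|F_j\big(KPy^{1/2}Ky'^{1/2}\big)\big\|_2^2\nonumber\\
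&\le\frac{\kappa_i}{n^2}\|R'\|\sum_{P\in\cW\cap\cA_i}\|KPy^{1/2}K^{1/2}\|_2^2\nonumber\\
&\le\|R'\|\,\|E_i(K^2)\|\tr(yK)\le\frac2\tau\,\varphi_i(R)\|R'\| .
\end{align}
Second, \eqref{eq-twirl} and \eqref{eq-cov-i} give
\begin{align}\label{eq-B2}
\cB_{ij}(y,y')=\sum_{Q\in\cW_i}\sum_{Q'\in\cW_j}\tr(Q^*KQ'K)\,\tr(y'Q'^*KyQK).
\end{align}
Let $\cB_{ij}^\circ$ be the part of this sum in which $Q\ne1$ and $Q'\ne1$. It is a bilinear form on $\cA_i\times\cA_j$, and it vanishes for $j=0$.

In \eqref{eq-B2}, the terms with $Q'=1$ add up to $\tr(y'KyE_i(K^2)K)$. The terms with $Q=1$ add up to $\tr(y'E_j(K^2)KyK)$. The term common to both is $\tr K^2\,\tr(y'KyK)$. By \eqref{eq-K23}, each of these three numbers lies between $0$ and $2\tau^{-1}\tr(y'KyK)$. Hence
\begin{align}\label{eq-B3}
|\cB_{ij}(y,y')-\cB_{ij}^\circ(y,y')|\le\frac4\tau\tr(y'KyK).
\end{align}
Now $y'\le\|R'\|U_j^{-1}\le\|R'\|K^{-1}$, so $\tr(y'KyK)\le\varphi_i(R)\|R'\|$. We combine this with \eqref{eq-B1}, and decompose general $R,R'$ into positive parts. It follows that $\cB^\circ_{ij}$, as a function of $(R,R')$, has norm at most $C/\tau$ on $L^1(\varphi_i)\times L^\infty$.

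On the other hand, for every $y\in\cA_i$,
\[
\sum_{Q\in\cW_i}\|K^{1/2}yQK^{1/2}\|_2^2=\tr(KyU_iy^*)=\varphi_i(R^*R),
\]
and likewise for $y'$. In $\cB_{ij}^\circ$, the coefficients $\tr(Q^*KQ'K)$ are entries of $\Gamma(K,K)$. By (e), the same form therefore has norm at most $b$ on $L^2(\varphi_i)\times L^2(\varphi_j)$. We interpolate between these two bounds, and take $R=U_i^{q-1}$ and $R'=U_j$. Together with \eqref{eq-B3}, this gives
\[
\cB_{ij}(U_i^{q-2},1)\le\frac{C(\tau b)^{2/q}}\tau\,Y+\frac4\tau\|K\|\,\varphi_i(U_i^{q-1})\le\frac{C(\tau b)^{2/q}}\tau\,Y+\frac{4\theta}{\tau^3}\,Y^{1-1/q}.
\]
We insert this in \eqref{eq-second} and apply Lemma \ref{lem-power}. Here $\int\mu=O(1)$, by \eqref{eq-b} and \eqref{eq-light}. We obtain
\[
Y^{1/q}\le C\big(\max_i\kappa_i+\theta\tau^{-2}\big)\le Cn\rho .
\]
Thus $\|U_i\|\le(n^2Y)^{1/q}\le C\theta^{1/2}n\rho<u$. This proves Proposition \ref{Prop-1}. In particular, the estimates of Step 1 hold w.o.p.\ for all $t\le t_*$.

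\medskip
{\bf Step 7.} Take $g=1$ and $t=t_*$. By \eqref{eq-K23}, $\|K\|\ge\tr K^3/\tr K^2\ge1/(2\tau_*^2)$. We have $\lambda_1(H_t)=1+t-\|K\|^{-1}$ and $0\le1+t-2\sqrt t\le\tau_*^2$. Hence w.o.p.
\[
|\lambda_1(H_t)-2\sqrt t|\le2\tau_*^2=2n^{20a}\rho^2 .
\]
The matrix $H_t$ has the law of $\sqrt tH$, and $a$ can be taken arbitrarily small. This proves Theorem \ref{Thm-1} for $\lambda_1$. The statement for the norm follows because $-H$ has the law of $H$.\qed

\section{Proof of Theorem \ref{Thm-2}}\label{sec:proof2}

We keep the notation of Section \ref{sec:proof1}, with $a=2c$ and $\delta=1/4$. The hypothesis gives
\[
n^{-1/3}\le\rho\le\theta n^{-1/3}.
\]
We write $A\prec B$ if $A\le C'\theta^CB$, where the exponent $C$ is absolute. The constant $c$ is chosen last, so small that such factors are absorbed by each of the finitely many polynomial gains below.

Let $\tau_0=n^{-3/10}$ and $t_0=1-\tau_0$. Realize the matrix \eqref{eq-model} as $H_1$, with $p_0=0$. We will prove the theorem with
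\[
\cE_n=2+\cX_{t_0},\qquad\text{where}\quad\cX_t=\tau\,(\tr K_t(1)-1).
\]
Step 1 sharpens Proposition \ref{Prop-1}. Steps 2 and 3 identify the Airy process conditionally on $H_{t_0}$. Steps 4 and 5 determine the law of $\cE_n$.

\medskip
{\bf Step 1.} In this step, a prime on $K$ or $\omega$ means that it is evaluated at a second parameter $g'\in[1/2,1]$. Put
\[
\xi_t=n^{-10}+\sup_g\|\Pi\omega\|_2,\qquad L_t=\sup_{g,g'}\Tr\Gamma(\omega,\omega'),\qquad\Lambda(t)=\theta^9n\rho+\frac{\theta^3\rho^{2/3}}{\tau^3}.
\]

\begin{proposition}\label{Prop-2}
For the model \eqref{eq-model-p}, w.o.p.\ for all $t\le t_*$,
\[
\xi_t\le\rho^{1/3},\qquad L_t\le\Lambda(t),\qquad\xi_t\prec\rho\tau^{-1/2}+\rho^2\tau^{-2}.
\]
\end{proposition}

\begin{proof}
We add the first two inequalities to the stopping rule of Section \ref{sec:proof1}, and use a grid in $(g,g')$ as before. Differentiating \eqref{eq-flow} in $g$ gives
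\begin{align}\label{eq-flow-omega}
d\omega=\omega\,dH\,K+K\,dH\,\omega+\big(\omega\Delta K+K\Delta\omega+K(S(\omega)-1)K\big)\,dt .
\end{align}

We need three preliminary bounds. The resolvent identity reads
\[
KK'=\Big(\frac1{gg'}-t\Big)^{-1}\int_0^1\omega(sg+(1-s)g')\,ds .
\]
Differentiating it, and applying Lemma \ref{lem-Markov} to $\Pi\omega$, we find
\begin{align}\label{eq-prod}
\|\Pi(KK')\|_2\lesssim\frac{\xi}\tau,\qquad\|\Pi(\omega K')\|_2\lesssim\frac{\theta\xi}{\tau^2},\qquad\|\Pi(\omega\omega')\|_2\lesssim\frac{\theta^2\xi}{\tau^3}.
\end{align}

Next, every element of the span of $\cQ$ is an orthogonal sum of $k$ terms, the $i$-th of which lies in $\cA_i'$. As $\|E_i(\omega')\|\le2$, we get $\|\Gamma(1,\omega')\|\le2k$. The Cauchy--Schwarz inequality then gives $\|\Gamma(X,\omega')\|^2\le2k\|\Gamma(X^2,\omega')\|$ for $X\ge0$. By \eqref{eq-Kg} and (e), it follows that
\begin{align}\label{eq-mixed}
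\|\Gamma(K,\omega')\|\lesssim\min\Big(\frac{\theta b}\tau,\Big(\frac\Lambda\tau\Big)^{1/2}\Big),\qquad\|\Gamma(K^{1/2},\omega')\|\lesssim\Big(\frac{\theta b}\tau\Big)^{1/2}.
\end{align}

Finally, for $\tau\le1/2$,
\begin{align}\label{eq-dyadic}
K^{3/2}\le C\theta^{3/2}\Big(1+\sum_{1\le j\le\log_2n}\omega(1-2^{-j})\Big).
\end{align}
Indeed, consider an eigenvalue of $H_t$ at distance $d$ from $z_t(1)$, so that $d\ge\tau^2/\theta$. If $d\le1/4$, choose $2^{-j}$ comparable to $\max(\sqrt d,\tau)$. At this eigenvalue, $\omega(1-2^{-j})$ is comparable to $8^j\ge(\theta d)^{-3/2}/C$. If $d>1/4$, the constant term suffices.

\emph{The bound on $\xi$.} By Lemma \ref{lem-var} and \eqref{eq-Kg},
\[
\sum_{Q\in\cQ}\var(KQ\omega)\le\frac u{n^2}\,\tau_g\|K\|\sum_{Q\in\cQ}\|KQ\omega^{1/2}\|_2^2\lesssim\frac{\theta^2\rho^4\Lambda}{\tau^2}.
\]
So the martingale part of $\Pi\omega$ has $L^2$ norm
\begin{align}\label{eq-xi-mart}
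\lesssim\theta\rho^2(\Lambda/\tau)^{1/2}\le\theta^7\rho\tau^{-1/2}+\theta^3\rho^{1/3}(\rho/\tau)^2 .
\end{align}
Its drift is
\[
2x\,\Pi(\omega K)+(\tr\omega-1)\,\Pi(K^2)+\Gamma(K,K)T(\omega)+\big(\Gamma(\omega,K)+\Gamma(K,\omega)\big)T(K).
\]
The first two terms are $\lesssim\theta^7\rho^2\tau^{-3}\xi$, and the third is at most $b\xi$. These coefficients have a bounded integral. By Gronwall's lemma and \eqref{eq-mixed}, $\xi_t$ is therefore $\lesssim$ the sum of \eqref{eq-xi-mart} and
\begin{align}\label{eq-xi-drift}
\int_0^t\theta^2\rho\,\min\Big(\frac{\theta b}\tau,\Big(\frac\Lambda\tau\Big)^{1/2}\Big).
\end{align}
Use the first entry of the minimum for $\tau\ge\rho^{6/7}$, and the second one for $\tau<\rho^{6/7}$. Then \eqref{eq-xi-drift} is $\lesssim\theta^{10}\rho^{3/7}+\theta^{-6}\rho^{1/3}$, and so $\xi_t=o(\rho^{1/3})$. If we use the first entry throughout, \eqref{eq-xi-drift} is $\prec\rho+\rho^3\tau^{-3}$. This gives the third assertion.

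\emph{The bound on $L$.} By \eqref{eq-Kg} and (b), the positive matrix $Y=\sum_{B\in\cQ}B\omega'B^*$ has norm $\lesssim\theta u/\tau$. As $\Tr\Gamma(\omega,\omega')=\tr(\omega Y)$, we have $L\lesssim\theta^8n\rho$ for $\tau\ge\theta^{-6}$. For $\tau\le\theta^{-6}$ we apply It\^o's formula to $\tr(\omega Y)$.

Consider the variation of $\omega$; that of $\omega'$ is symmetric. The matrix $Z=\tau_gKYK$ is positive, with $\tr Z\le\Lambda$. The martingale term is $\tr((ZK+KZ)\,dH)$. As in Step 5 of Section \ref{sec:proof1}, its variance density is at most $4\theta^2\rho\tau^{-2}\Lambda^2$, so it contributes $\lesssim\theta^{-4}\Lambda$. The drift in \eqref{eq-flow-omega} gives at most
\[
\big(2\|\Delta\|\|K\|+\tau^{-1}\|S(\omega)-1\|\big)\Lambda\lesssim\theta^3\rho\tau^{-2}\Lambda,
\]
whose integral is $\lesssim\theta^{-7}\Lambda$.

The cross variation is a sum of four terms. They are indexed by the orderings $(R_1,R_2)$ of $(K,\omega)$ and $(R_1',R_2')$ of $(K',\omega')$, and they are equal to
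\[
\sum_{B\in\cQ}\langle R_1BR_1',S(R_2BR_2')\rangle=\langle\Pi(R_1R_1'),\Pi(R_2R_2')\rangle+\Tr\big(\Gamma(R_1,R_1')\,T\,\Gamma(R_2,R_2')\big).
\]
By \eqref{eq-prod}, the scalar product is $\lesssim\theta^2\rho^{2/3}\tau^{-4}$, whose integral is $\lesssim\theta^{-1}\Lambda$. Two of the four traces are at most $\|\Gamma(K,K')\|\Tr\Gamma(\omega,\omega')\le b\Lambda$. The other two are bounded by products of Hilbert--Schmidt norms. We have $\langle B,\Gamma(K,\omega')B'\rangle=\langle K^{1/4}B\omega'^{1/2},K^{3/4}B'\omega'^{1/2}\rangle$. Hence \eqref{eq-mixed} and \eqref{eq-dyadic} give
\[
\|\Gamma(K,\omega')\|_{\mathrm{HS}}^2\le\|\Gamma(K^{1/2},\omega')\|\,\Tr\Gamma(K^{3/2},\omega')\lesssim\frac{\theta^2(\tau b)^{1/2}}\tau\,\Lambda .
\]
By \eqref{eq-b}, the integrals of all four traces over $\tau\le\theta^{-6}$ are $\lesssim\theta^{-1}\Lambda$. Thus $L_t=o(\Lambda(t))$.
\end{proof}

Apply Propositions \ref{Prop-1} and \ref{Prop-2} at $t=t_*$ and $g=1$, and divide the matrix by $\sqrt{t_*}$. We obtain a deterministic $z_*$ with $|z_*-2|\prec n^{-2/3}$ and the following property. For $H$ as in \eqref{eq-model-p}, w.o.p.\ the matrix $K_*=(z_*-H)^{-1}$ is positive and
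\begin{align}\label{eq-static}
\|K_*\|_2\prec n^{1/6},\quad\|\Pi K_*\|_2\prec n^{-1/3},\quad\|\Pi(K_*^2)\|_2\prec n^{2/9},\quad\Tr\Gamma(K_*^2,K_*^2)\prec n^{13/9}.
\end{align}

\medskip
{\bf Step 2.} We replace the increment after time $t_0$ by a GUE matrix. From now on, $H_t$, $S$ and $T$ refer to $p_0=0$. Let $H'$ be an independent copy of $H$, and put
\[
H^{(p)}=H_{t_0}+\sqrt{\tau_0-p}\,H'+\sqrt p\,X_0,\qquad0\le p\le\tau_0 .
\]
The pair $(H_{t_0},H^{(0)})$ has the law of $(H_{t_0},H_1)$. The matrix $H^{(p)}$ has the law \eqref{eq-model-p} with $p_0=p$, so \eqref{eq-static} applies to it. By (d), $|\cE_n-2|\prec n^{-2/3}$ w.o.p.

Let $\cC$ be the set of smooth functions $\phi\ge0$ that vanish near $-\infty$ and are constant near $+\infty$. For $\phi\in\cC$, put $f(\lambda)=\phi(n^{2/3}(\lambda-\cE_n))$. Let $\Theta$ be a function of $H_{t_0}$ with $|\Theta|\le1$. Gaussian integration by parts, conditionally on $H_{t_0}$, gives
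\begin{align}\label{eq-GFT}
\Big|\frac d{dp}\,\bE\big[\Theta e^{-\Tr f(H^{(p)})}\big]\Big|\le\bE\big[|D_1|+|D_2|\big].
\end{align}
Here $D_1$ is the mean square of the first derivative of $\Tr f$ at $H^{(p)}$ in the direction of a fresh copy of $H$, minus the same quantity for a GUE matrix. The term $D_2$ is the analogous difference for the mean of the second derivative. Both are bounded by $n^C$, so it suffices to estimate them on the event where \eqref{eq-static} holds and $|\cE_n-2|\prec n^{-2/3}$.

On this event, $|f'(H^{(p)})|\prec n^{-2/3}K_*^2$. So \eqref{eq-cov} gives
\[
|D_1|=\Big|\sum_{Q\in\cQ}s_Q\tr\big(Qf'(H^{(p)})Q^*f'(H^{(p)})\big)\Big|\prec n^{-4/3}\Tr\Gamma(K_*^2,K_*^2)\prec n^{1/9}.
\]

For $D_2$ we apply the Helffer--Sj\"ostrand formula to $\phi'$. It yields
\[
f'(H^{(p)})=\int G_\zeta\,\nu(d\zeta),\qquad G_\zeta=(\zeta-H^{(p)})^{-1},
\]
where the complex measure $\nu$ is supported in $|\zeta-\cE_n|\le Cn^{-2/3}$. With $y=n^{2/3}|\operatorname{Im}\zeta|$, it satisfies $\int d\nu=0$ and $\int y^{-2}\,d|\nu|\le C$. Then
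\[
D_2=n\int\tr\big(T(G_\zeta)G_\zeta\big)\,\nu(d\zeta).
\]
We expand
\[
G_\zeta=K_*+(z_*-\zeta)K_*^2+(z_*-\zeta)^2K_*G_\zeta K_* .
\]
By the resolvent identity, $\|G_\zeta\|_2\prec n^{1/6}/y$. Hence
\[
\|\Pi(K_*G_\zeta K_*)\|_2\le\|\Gamma(K_*^2,K_*^2)\|^{1/2}\,\|G_\zeta\|_2\prec n^{8/9}/y,
\]
and so $\|\Pi(G_\zeta-K_*)\|_2\prec n^{-4/9}/y$. The term $\tr(T(K_*)K_*)$ does not contribute to $D_2$, because $\int d\nu=0$. Therefore $|D_2|\prec n\cdot n^{-1/3}\cdot n^{-4/9}=n^{2/9}$.

As $2/9<3/10$, integrating \eqref{eq-GFT} shows that, uniformly in $\Theta$,
\begin{align}\label{eq-compare}
\bE\big[\Theta e^{-\Tr f(H_1)}\big]-\bE\big[\Theta e^{-\Tr f(H_{t_0}+\sqrt{\tau_0}X_0)}\big]\longrightarrow0 .
\end{align}

\medskip
{\bf Step 3.} We apply Lemma \ref{lem-Airy} with $V=H_{t_0}$ and $\tau=\tau_0$. Let $z=1+t_0$ and $K=K_{t_0}(1)$, so that $\cE_n=z+\tau\tr K$. By (a), \eqref{eq-omega} and \eqref{eq-K23}, w.o.p.
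\[
\|K\|\prec\tau^{-2},\qquad|\tau\tr K^2-1|\prec\rho^2\tau^{-2},\qquad\tau^3\tr K^3=1+o(1).
\]
Moving $z$ by an amount $\prec\rho^2$ multiplies every eigenvalue of $K$ by $1+o(1)$. In this range, the derivative of $\tau\tr K^2$ in $z$ is $-(2+o(1))\tau^{-2}$. Hence $|z_c-z|\prec\rho^2$, and
\[
|E_c-\cE_n|\prec\rho^4\tau^{-2},\qquad\chi=1+o(1),\qquad\frac{\|K_c\|^3}{\Tr K_c^3}\prec\frac1{n\tau^3}=n^{-1/10}.
\]
In particular $E_c=\cE_n+o(n^{-2/3})$. Lemma \ref{lem-Airy} applies along every sequence of matrices $V$ satisfying these bounds, so its conclusion is uniform over them. Together with \eqref{eq-compare}, we obtain for all $\phi\in\cC$,
\begin{align}\label{eq-Laplace}
\bE\Big[\Theta\exp\Big(-\sum_j\phi\big(n^{2/3}(\lambda_j-\cE_n)\big)\Big)\Big]-\bE[\Theta]\;\bE\exp\Big(-\sum_j\phi(\fa_j)\Big)\longrightarrow0 .
\end{align}
These Laplace functionals determine the convergence of point processes on $(-\infty,+\infty]$, and hence that of the $\ell$ largest points. As $\Theta$ can be any bounded function of $\cE_n$, \eqref{eq-Laplace} gives both the Airy limit and its asymptotic independence from $\cE_n$.

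\medskip
{\bf Step 4.} We show that $\cE_n$ is determined at an almost macroscopic scale. Let $\tau_1=n^{-c_1}$ and $t_1=1-\tau_1$, where $c_1\in(0,1/10)$ is an absolute constant chosen in Step 5. We use \eqref{eq-x} on $[t_1,t_0]$, with $g=1$. By \eqref{eq-cov}, \eqref{eq-Kg} and Proposition \ref{Prop-2},
\[
\var(\omega)\le n^{-2}(\tr\omega^2+L)\prec n^{-2}\big(\tau^{-3}+n^{2/3}\big).
\]
The drift is $\prec\rho^4\tau^{-3}+\rho\xi\prec\rho^2\tau^{-1/2}+\rho^3\tau^{-2}$. By Lemma \ref{lem-mart}, w.o.p.
\[
|\cX_{t_0}-\cX_{t_1}|\prec n^{-2/3}\big(\tau_1^{1/2}+n^{-1/3}\tau_0^{-1}\big).
\]
Thus $\cX_{t_0}=\cX_{t_1}+o(n^{-2/3})$, if $c$ is small compared with $c_1$.

\medskip
{\bf Step 5.} It remains to find the law of $\cX_{t_1}$. In this step we put $\tau=\tau_1$, $g=\sqrt{t_1}$ and $K=(g+1/g-H)^{-1}$. By scaling, $\cX_{t_1}$ has the law of
\[
\cX=(1/g-g)(\tr K-g).
\]
We write $O_*(A)$ for a quantity bounded by $C'(\theta/\tau)^CA$, with $C$ absolute. For instance, $|\cQ|=O_*(\rho^{-2})$ and $n^{-2}\le\rho^6$. We choose $c_1$, and then $c$, so small that each of the finitely many terms $O_*(\rho)$ below is $O(n^{-1/4})$.

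By Theorem \ref{Thm-1}, $\|H\|\le2+\tau^2/16$ w.o.p., while $g+1/g\ge2+\tau^2/4$. We may therefore replace $K$ by a smooth function of $H$, with derivatives $O_*(1)$, that coincides with $K$ on this event. This only adds errors $O(n^{-100})$ to the identities below, and we omit them.

If $\Psi(H)$ has derivative $A\mapsto\tr(AR)$, the Gaussian Poincar\'e inequality gives
\begin{align}\label{eq-Poincare}
\Var\Psi\le\bE\var(R)\le O_*(\rho^4)\,\bE\|R\|_2^2 .
\end{align}
In particular, the normalized trace of a product of at most four factors $K$ and Weyl unitaries has variance $O_*(\rho^4)$.

The law of $H$ is invariant under conjugation by $\cW$. So for $B_j\in\cW$, the mean of $KB_1K\cdots B_jK$ is a multiple of $B_1\cdots B_j$. Put $x_Q=\tr(Q^*(K-g))$. Then $\bE x_Q=0$ for $Q\ne1$. Using (d) for $Q=1$, we get
\begin{align}\label{eq-xQ}
\bE|x_Q|^2=O_*(\rho^4)\qquad\text{for all }Q\in\cW .
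\end{align}

\emph{Products of three resolvents.} Recall that $S(Q)=s_QQ$ for all $Q\in\cW$, with $s_1=1$. We claim that for $B_1,B_2,B_3\in\cW$, in the $L^2$ norm of the probability space,
\begin{align}\label{eq-loop}
\tr(KB_1KB_2KB_3)=\frac{g^3\tr(B_1B_2B_3)}{\prod_{j=1}^3(1-g^2s_{B_j})}+O_*(\rho).
\end{align}
To see this, substitute $K=g+g(H-g)K$ for the first factor of $KB_1K$ and of $KB_1KB_2K$, and integrate by parts. This produces terms $\bE[S(R)R']$, where $R$ and $R'$ are products of the same type. They factorize up to $O_*(\rho)$ in the norm $\|\cdot\|_2$, because
\[
\bE\|S(R)-\bE S(R)\|_2^2=\sum_Qs_Q^2\Var\tr(Q^*R)=O_*(\rho^2).
\]
Write $M_j=\bE[KB_jK]$ and $M=\bE[KB_1KB_2K]$. Using $\bE K=g+O_*(\rho^2)$, we obtain, up to $O_*(\rho)$,
\[
M_j=g^2B_j+g^2S(M_j),\qquad M=gB_1M_2+gS(M_1)M_2+g^2S(M).
\]
These are scalar equations, and $1-g^2s_Q\ge\tau$ for all $Q$. Solving them gives the mean in \eqref{eq-loop}, and \eqref{eq-Poincare} controls the fluctuation.

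\emph{The loop equation.} Let $\Phi_Q=\tr\big(Q^*S(K-g)(K-g)\big)$. Its derivative is the trace of the derivative of $K$ against $S((K-g)Q^*)+Q^*S(K-g)$. By \eqref{eq-xQ}, the squared $L^2$ norm of this matrix has mean $O_*(\rho^2)$. So \eqref{eq-Poincare} gives
\begin{align}\label{eq-Phi}
\Var\Phi_Q=O_*(\rho^6).
\end{align}
Since $HK=(g+1/g)K-1$, we have
\[
\tr\big(Q^*(HK-S(K)K)\big)=g^{-1}(1-g^2s_Q)x_Q-\Phi_Q .
\]
Integration by parts therefore gives, for a smooth function $\Psi(H)$,
\begin{align}\label{eq-SD}
\bE\Big[\Big(\frac{1-g^2s_Q}g\,x_Q-\Phi_Q\Big)\Psi\Big]=\bE\sum_l\tr(A_lKQ^*)\,\partial_{A_l}\Psi .
\end{align}

\emph{The mean.} Take $Q\in\cQ$ and $\Psi=\overline{x_Q}=\tr(QK)$. This variable is centered, so $\bE[\Phi_Q\Psi]=O_*(\rho^5)$ by \eqref{eq-xQ} and \eqref{eq-Phi}. By \eqref{eq-cov}, the right side of \eqref{eq-SD} is
\[
n^{-2}\sum_{P\in\cW}s_P\,\bE\tr(PKQ^*P^*KQK).
\]
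We insert \eqref{eq-loop}. The two terms with $P=1$ or $PQ\in\bC1$ are $O_*(\rho^6)$. We find
\[
\bE|x_Q|^2=\frac1{n^2}\sum_{\substack{P\in\cQ\\ PQ\notin\bC1}}\frac{g^4s_P\tr(PQ^*P^*Q)}{(1-g^2s_P)(1-g^2s_Q)^2(1-g^2s_{PQ})}+O_*(\rho^5).
\]
Now $\Phi_1=\sum_{Q\in\cW}s_Q|x_Q|^2$, and all the factors in the denominators are at least $\gamma$. Replacing $g$ by $1$, we get
\begin{align}\label{eq-mean}
\bE\Phi_1=\beta_n+O(\tau\rho^2)+O_*(\rho^3)=\beta_n+o(n^{-2/3}).
\end{align}

\emph{The fluctuation.} Take $Q=1$ and $\Psi=e^{i\lambda(\cX-\beta_n)/w_n}$ in \eqref{eq-SD}. The right side is $i\lambda w_n^{-1}\bE[\Psi\Sigma]$, where, by \eqref{eq-cov} and \eqref{eq-loop},
\[
\Sigma=\frac{1/g-g}{n^2}\sum_{P\in\cW}s_P\tr(PKP^*K^2)=\frac1{n^2}\sum_{P\in\cQ}\frac{g^2s_P}{(1-g^2s_P)^2}+O_*(\rho^5)=v_n^2+o(w_n^2)
\]
in $L^2$. By \eqref{eq-Phi} and \eqref{eq-mean}, the left side is $\bE[(\cX-\beta_n)\Psi]+o(w_n)$. Hence the characteristic function $\psi(\lambda)=\bE\Psi$ satisfies
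\[
\psi'(\lambda)=-\lambda\,(v_n/w_n)^2\,\psi(\lambda)+o(1),
\]
locally uniformly in $\lambda$. It follows that $(\cX-\beta_n)/w_n\Rightarrow\varsigma\cN$. Together with Step 4 and \eqref{eq-Laplace}, this proves Theorem \ref{Thm-2}.\qed

\begin{proof}[Proof of Corollary \ref{Coro-2}]
Put $\kappa=N^{2(m-r)}=n^{2/3}$. All but $O(\kappa N^{-2})$ elements of $\cQ$ have support exactly $[m]\setminus J_i$ for some $i\in I$. For such an element $s_Q=\sigma_i^2$, because the sets are distinct and $J_i$ has minimal size. Hence $n^{4/3}v_n^2\to v^2$.

For $\beta_n$, consider $P$ and $Q$ with supports $[m]\setminus J_i$ and $[m]\setminus J_j$, where $i,j\in I$. Suppose first that $J_i\cup J_j=[m]$. Then $P$ and $Q$ commute. The support of $PQ$ has more than $m-r$ elements, so $s_{PQ}=0$. These pairs contribute $(\beta+o(1))n^{-2/3}$.

Otherwise the two supports overlap. For all but a fraction $O(N^{-2})$ of the pairs, the support of $PQ$ is their union, so the coefficient of $\tr(PQ^*P^*Q)$ in \eqref{def-beta-v} is constant. By \eqref{eq-twirl},
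\[
\sum_{P\in\cW_i}\sum_{Q\in\cW_j}\tr(PQ^*P^*Q)=\kappa\,|\cW_j\cap\cA_i|\le\kappa^2N^{-2}.
\]
So these pairs contribute $o(n^{-2/3})$. Thus $n^{2/3}\beta_n\to\beta$, and Theorem \ref{Thm-2} applies.
\end{proof}

\begin{remark}
The two corrections have a simple meaning. Expand $\sigma_i^2/(1-\sigma_i^2)^2=\sigma_i^2+2\sigma_i^4+\ldots$ in the formula for $v^2$. The first two terms are the contributions of $\tr X_i$ and $\tr X_i^2$ to the position of the edge. The shift $\beta$ comes from crossings. It begins with the moments $\bE\tr(X_iX_jX_iX_j)=N^{-2|J_i\cap J_j|}$, $i\ne j$, which vanish for free variables.
\end{remark}

\section{Open questions and perspectives}\label{sec:open}

We have determined the law of the extreme eigenvalues of the model \eqref{eq-model} above, at, and slightly below the critical fraction $2/3$. The following questions are not settled here.

(1) Does the Gaussian law hold for all fractions between $1/2$ and $2/3$? We expect that it does, with the same variance $v_n^2$ and with higher order terms added to $\beta_n$. Our flow stops at $\tau\approx N^{-\alpha}$, where $T(K)$ is no longer small compared with $\tau$. Going further seems to require operator-valued characteristics.

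(2) What is the limit law when the same matrix acts on different legs, for instance when $X=Y$ in \eqref{eq-chain}? The covariance then contains permutations of the legs, and it is no longer diagonal in the Weyl basis.

(3) What happens for longer chains, in which distant summands commute, or when the $\sigma_i$ are replaced by matrix coefficients as in \cite{CY}? In both cases the limiting spectral measure need not be semicircular, and its edge has to be understood first.

\end{document}
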